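# Tight Hardness of Balanced Fairlet Decomposition in Hamming Space under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A fairlet decomposition of C equally large color classes is a partition into sets with one point of each color. The fairlet approach to fair correlation clustering asks for such a partition with small median cost in the Hamming metric. Mettanant, Supeesun, and Fakcharoenphol obtained ratio 2 by matching every color to the best hub color, and a classical averaging argument gives 2 − 2/C for the same algorithm. We prove that this ratio is optimal, assuming the randomized Exponential Time Hypothesis. For every fixed C ≥ 3 and ε > 0, no polynomial-time algorithm achieves 2 − 2/C − ε in Hamming space of unbounded dimension, even on the neighborhood vectors of a correlation clustering instance. Under the same hypothesis, the same lower bound holds for exactly fair k-median in Hamming space and for the barycenter of C equal-size point clouds in $\mathbb R^3$, when the barycenter must be a cloud of that size. Hence the factor 2 for these barycenters is optimal when C is unrestricted.

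**Keywords:** Fairness, Fairlet Decomposition, Hamming Metric, Hardness of Approximation, Wasserstein Barycenter

## 1. INTRODUCTION

When people are divided into groups, we often want the members of a group to be similar and every part of the population to be represented in it. A standard method first forms small representative sets, called *fairlets*, and then clusters them without constraints [1]. The guarantee of this method depends on how well its first step can be solved. This paper determines the answer for the median cost in Hamming space when all colors must be equally represented.

### 1.1 Fairlets for correlation clustering

In correlation clustering [2], each pair of vertices is marked positive or negative, and we seek a partition that contradicts few marks. In the fair version of Ahmadian, Epasto, Kumar, and Mahdian [3], vertices have C colors, and no color may exceed a fraction α of a cluster. We study α = 1/C.

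Ahmadian *et al.* represent each vertex by the 0/1 vector of its positive neighborhood. They then look for fairlets that minimize the total Hamming distance from the points to the medians of their fairlets. Their ratio for this problem is C.

### 1.2 The hub algorithm

Mettanant, Supeesun, and Fakcharoenphol [4] reduced the ratio to 2. Their algorithm tries each color as a *hub*, computes a minimum-cost perfect matching from the hub to every other color, and returns the cheapest collection of stars. Hub algorithms also appear in multi-dimensional assignment [5, 6], where the ratio 2 − 2/C goes back to the early 1990s.

The analysis uses only the triangle inequality. Hamming space has much more structure, so one could hope for a better ratio in the metric that the application needs. We show that this hope fails.

### 1.3 Overview of our contribution

Assume the randomized Exponential Time Hypothesis (rETH), and fix C ≥ 3 and ε > 0. We rule out a polynomial-time (2 − 2/C − ε)-approximation for the following problems.

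- Fairlet decomposition in Hamming space of unbounded dimension, with the median cost or the sum of pairwise distances (Theorem 3). The hub algorithm matches both bounds for every C.
- Fairlet decomposition of a correlation clustering instance, with the median cost or the cost FCOST of [3] (Corollary 1). The bound for the median cost is tight.
- Exactly fair k-median in Hamming space, with k and the dimension part of the input (Corollary 2).
- Fairlet decomposition with squared Euclidean cost in $\mathbb R^3$, which is the barycenter problem for point clouds (Theorem 4). Here the hub algorithm has ratio 2.

The proof starts from a graph whose stars form a decomposition that beats the hub algorithm by a factor of about 2 − 2/C. A potential argument shows that this advantage disappears if a decomposition can be cut cheaply into pieces that each lie in a tree. We place a high-girth cover of the graph in the hypercube and give each vertex many labeled copies, derived from a formula. A satisfying assignment selects copies whose labels change slowly, which preserves the stars. If the formula is far from satisfiable, every small set of copies can be cut cheaply into pieces that lie over trees.

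Section 2 gives definitions. Section 3 treats Hamming space, and Section 4 treats $\mathbb R^3$.

### 1.4 Related works

Crama and Spieksma [5] proved NP-hardness and gave 4/3-approximations for three-dimensional assignment with triangle inequalities. Bandelt, Crama, and Spieksma [6] analyzed hub algorithms for more classes. The strongest published inapproximability factor we know for the median-cost problem is 96/95, due to Böhm, Fazzone, Leonardi, and Schwiegelshohn [7]. It concerns general metrics and assumes only P ≠ NP.

Unconstrained metric k-median has a (1 + 2/e + ε)-approximation by a recent preprint [8]. Transferring clustering lower bounds to $\ell_1$ is a known difficulty: Cohen-Addad, Karthik, and Lee [9] introduced a new hypothesis to transfer the bound 1 + 2/e. Cheng, Mo, Song, and Ding [10] proved hardness 3 − ε for fair k-means in a more general model that allows overlapping groups.

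Wasserstein barycenters with arbitrary masses are computable in polynomial time in fixed dimension [11], while sparse ones are hard to compute exactly [12]. For the point-cloud version, Kuroki and Matsui [13] obtained ratio 5/2 − 3/C.

We borrow several ideas. The embedding of a mod-2 homology cover into the hypercube is due to Arzhantseva, Guentner, and Špakula [14]; see also Ostrovskii [15]. Section 3.2 builds on the graphs of partial assignments of Manurangsi [16] and their subsampling by Chalermsook *et al.* [17], with a gap in common neighborhoods as in Lin [18]. A similar gap between cliques and sparse subgraphs was derived from a planted clique hypothesis in [19]. We also use min-hashing [20] and random partitions [21].

## 2. DEFINITIONS AND FRAMEWORK

### 2.1 Fairlets and their costs

The input has equally many points of each color $1,\dots,C$. Points may share a location. A *fairlet* is a tuple $P=(p_1,\dots,p_C)$ in which $p_c$ has color $c$. A *decomposition* partitions the input into fairlets, and its cost is the sum of their costs.

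For points in $\{0,1\}^d$, let

$$\mathrm{MCOST}(P)=\min_{\mu\in[0,1]^d}\sum_c\|p_c-\mu\|_1,\qquad \mathrm{PCOST}(P)=\frac1{C-1}\sum_{c<h}\|p_c-p_h\|_1 .$$

Let $\mathrm{SPREAD}(P)$ be the number of coordinates that are not constant on $P$. A coordinate with $j$ ones, where $0<j<C$, contributes $\min(j,C-j)$ to MCOST and $j(C-j)/(C-1)$ to PCOST. Therefore

$$\mathrm{SPREAD}(P)\le \mathrm{PCOST}(P)\le \mathrm{MCOST}(P).\tag{1}$$

For Euclidean points, let

$$\mathrm{SCOST}(P)=\min_\mu\sum_c\|p_c-\mu\|_2^2=\frac1C\sum_{c<h}\|p_c-p_h\|_2^2 .$$

Minimizing SCOST amounts to finding a cloud of equally weighted points, of the same size as a color class, that minimizes the sum of its squared Wasserstein distances to the classes.

The following upper bounds come from the standard averaging argument (cf. [6]).

**Lemma 1:** The hub algorithm has ratio at most $2-2/C$ for MCOST and PCOST. Run with squared distances, it has ratio at most 2 for SCOST.

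*Proof:* Let $\mathcal P^*$ be any decomposition. The matchings for hub $h$ cost at most $\sum_{P\in\mathcal P^*}\sum_c\|p_c-p_h\|_1$. The average of this quantity over $h$ is $(2-2/C)\,\mathrm{PCOST}(\mathcal P^*)$. It bounds the MCOST of the output, so (1) gives the first claim. With squared distances, the average is $2\,\mathrm{SCOST}(\mathcal P^*)$. ■

### 2.2 Costs from correlation clustering

In a complete signed graph, let $\phi(u)$ be the indicator vector of the set consisting of $u$ and its positive neighbors. Median costs are measured on these vectors.

The cost FCOST of a decomposition counts the negative edges inside fairlets and, for every pair of fairlets, the edges between them that have the minority sign. Every decomposition satisfies $\mathrm{FCOST}\ge\mathrm{MCOST}/2$ [3].

### 2.3 Known tools

The hypothesis rETH says that, for some $\delta>0$, no bounded-error randomized algorithm decides 3SAT on $\nu$ variables in time $O(2^{\delta\nu})$. A formula with $n$ clauses is *γ-far* if every assignment violates at least $\gamma n$ clauses. The sparsification lemma and Dinur's PCP of quasi-linear length give the following.

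**Theorem 1:** (from [22, 23]) There are constants $\gamma\in(0,1)$ and $b\ge1$ such that, under rETH, no bounded-error randomized algorithm distinguishes satisfiable from γ-far 3CNF formulas with $n$ clauses in time $2^{O(n/\log^b n)}$.

**Theorem 2:** (from [21]) For every $\Delta>0$, every metric on $s$ points has a random partition into sets of diameter at most $\Delta$ that separates any two points at distance $\lambda$ with probability $O(\lambda\log(2s)/\Delta)$.

## 3. FAIRLET DECOMPOSITION IN HAMMING SPACE

We reduce from the problem in Theorem 1. Fix $C\ge3$ and a large integer $T$, and set

$$q=4C^3T^2,\qquad r=C^4q,\qquad L=2Cr,\qquad g=\lceil\sqrt{\log n}\,\rceil .$$

Only $g$ depends on the formula. We assume that $n$ is sufficiently large. Hidden constants may depend on $C$, $T$, $\gamma$, and $b$.

### 3.1 The base graph

Define a graph $\Lambda$ as follows. Its *upper* vertices are the vectors $x\in\mathbb Z_{\ge0}^C$ with coordinate sum $L$. For each $c$, an edge of *direction* $c$ joins $x$ to $x-e_c$. The vertex $x-e_c$ is *lower* if it is nonnegative. Otherwise it is a *terminal of color $c$*.

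The graph $\Lambda$ is connected. Every upper or lower vertex has exactly one edge of each direction, and terminals have degree one. The number of terminals of one color, divided by the number of upper vertices, is

$$\binom{L+C-2}{C-2}\Big/\binom{L+C-1}{C-1}\le\frac CL .$$

A *cover* of $\Lambda$ is a graph with a homomorphism onto $\Lambda$ that is bijective on the edges at each vertex. It inherits directions and vertex types. Since $\Lambda$ is connected, all vertices of $\Lambda$ have equally many preimages.

**Lemma 2:** In time $2^{n^{o(1)}}$ one can construct a set $E$ of size $n^{o(1)}$, a partition $E=E_1\cup\dots\cup E_r$, and a cover $B$ of $\Lambda$ with $V(B)\subseteq\{0,1\}^E$, such that:

1. Adjacent vertices differ in exactly one coordinate.
2. For every vertex $u$, the vertices at Hamming distance less than $g/2$ from $u$ are the vertices of a tree $B_u\subseteq B$ whose edges flip distinct coordinates.
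3. For every set $J$ of $q$ indices, at most $g$ vertices take any given values on the coordinates outside $\bigcup_{j\in J}E_j$.

*Proof:* There is a $C$-regular graph of girth at least $g$ with $O(C^g)$ vertices [24]. Split its bipartite double cover into perfect matchings, viewed as permutations $\rho_1,\dots,\rho_C$ of a set $Q$. On $V(\Lambda)\times Q$, join $(x,s)$ to $(x-e_c,\rho_c(s))$ for every upper $x$, every $s$, and every $c$. Let $B_0$ be a component of this graph and $E$ its edge set.

The graph $B_0$ covers $\Lambda$ and has size $O(C^g)=n^{o(1)}$. Its girth is at least $g$, because its cycles project to closed non-backtracking walks in the double cover.

Fix a vertex $v_0$ of $B_0$, and identify vectors in $\{0,1\}^E$ with edge sets, added modulo 2. Let $V(B)$ consist of the sets $z$ whose boundary modulo 2 equals $v_0+v$ for some vertex $v=v(z)$. Join $z$ to $z+e$ for each edge $e$ at $v(z)$. Then $B$ covers $B_0$, and property 1 holds.

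We use the following observation twice. If $z,z'\in V(B)$ and $z+z'$ is acyclic, then $z+z'$ is a possibly empty path from $v(z)$ to $v(z')$, since its boundary is $v(z)+v(z')$.

In particular, the vertices at Hamming distance less than $g/2$ from $u$ correspond to the paths of length less than $g/2$ from $v(u)$. By the girth bound, these paths form a tree. Its lift to $B$ proves property 2.

Assign each edge of $B_0$ independently to a uniformly random class $E_j$. There are $O(C^g)\,C^{2(g-1)}$ connected subgraphs with $g-1$ edges, since each is traced by a walk of length $2(g-1)$. Each lies in some union of $q$ classes with probability at most $2^rC^{-4(g-1)}$. By the union bound, there is a partition for which this never happens.

For that partition, every union of $q$ classes is a forest whose components have fewer than $g$ vertices. If $z'$ agrees with $z$ outside this union, then $z+z'$ is a path in the forest starting at $v(z)$. This proves property 3. Exhaustive search finds all these objects within the time bound. ■

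Let $m$ be the number of upper vertices of $B$, and let $\tau$ be the number of its terminals. Then

$$\tau\le C^2m/L=Cm/(2r)\le m/T.\tag{2}$$

Write $x(z)\in\mathbb Z^C$ for the image of $z$ in $\Lambda$. Put $\mathrm{sgn}(z)=1$ if $z$ is upper, and $\mathrm{sgn}(z)=-1$ otherwise. For a tuple $P=(z_1,\dots,z_C)$ of vertices of $B$, let $w(P)$ be the number of coordinates of $E$ that are not constant on $P$. Define the potential

$$\Phi(P)=L-1-\sum_c x_c(z_c).$$

The next lemma explains why a tree offers no advantage over the hub algorithm.

**Lemma 3:** Root $B_u$ at $u$. Let $\pi(z)$ be the direction of the edge from $z$ to its parent, and let $\pi(u)=1$. Every tuple $P$ of vertices of $B_u$ satisfies

$$w(P)\ge 2\Phi(P)+1+\sum_{c:\ \pi(z_c)=c}\mathrm{sgn}(z_c).\tag{3}$$

Moreover, every tuple $P$ of vertices of $B$ satisfies $w(P)\ge2\Phi(P)+1-C$.

*Proof:* Let $Z^+$ and $Z^-$ count the positive and negative terms of the sum in (3). Let $S$ be the smallest subtree containing $P$, and let $y$ be its vertex closest to the root. By Lemma 2, $S$ has $w(P)$ edges.

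Suppose that $S=\{y\}$. The sum then has exactly one term, and $\Phi(P)$ is $-1$ if $y$ is upper and $0$ otherwise. In both cases, both sides of (3) are zero.

Now suppose that $S$ has an edge. Mark a vertex $v\ne y$ of $S$ if it is not upper and lies on the path from $y$ to $z_{\pi(v)}$. Let $A$ be the number of marked vertices. Let $Z'$ count the indices $c$ for which $z_c$ is upper, $z_c\ne y$, and $\pi(z_c)=c$.

On the path from $y$ to $z_c$, the coordinate $x_c$ decreases only on entering a marked vertex $v$ with $\pi(v)=c$. If $c$ is counted by $Z'$, the last step increases $x_c$. Hence

$$\sum_c\bigl(x_c(y)-x_c(z_c)\bigr)\le A-Z'.\tag{4}$$

Count the edges of $S$ by their child endpoints. The marked vertices give $A$ edges. A marked vertex without a child in $S$ equals $z_c$ for an index $c$ counted by $Z^-$. Every other marked vertex has an upper child in $S$. Thus $w(P)\ge2A-Z^-$. If $y$ is not upper, an upper child of $y$ gives one more edge.

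If $y$ is not upper, the left side of (4) is $\Phi(P)$ and $Z'=Z^+$. This gives $w(P)\ge2\Phi(P)+2Z^+-Z^-+1$. If $y$ is upper, the left side is $\Phi(P)+1$ and $Z'+1\ge Z^+$. This gives $w(P)\ge2\Phi(P)+2+2Z'-Z^-$. Both bounds imply (3).

For the last claim, apply (3) with $u=z_1$ when $w(P)<g/2$. Otherwise $w(P)\ge g/2\ge2(L+C)>2\Phi(P)$. ■

### 3.2 The item graph

We next encode the formula in a graph whose vertices we call *items*.

**Lemma 4:** Let $I$ be a set of size at most $2^{\sqrt n}$. In randomized time $2^{O(n/\log^bn)}$ one can construct a graph $X$ with parts $X_i$, $i\in I$, such that the following holds with probability $1-o(1)$, for some $D=O(\log^{b+1}n)$.

1. If the formula is satisfiable, $X$ has a clique with one item in every part.
2. If the formula is γ-far, every nonempty set $Y$ of at most $2^{\sqrt n}$ items contains an item whose neighbors in $Y$ lie in fewer than $D$ parts.

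*Proof:* Give every clause exactly three literal *slots*, repeating literals if necessary. Set

$$\ell=\Bigl\lceil \frac{n}{\log^{b+1}n}\Bigr\rceil,\quad t=\Bigl\lceil\frac{72\ell}{\gamma}\Bigr\rceil,\quad D_0=\Bigl\lceil\frac{6n}{\gamma\ell}\Bigr\rceil,\quad \zeta=\frac{\ell}{2t},\quad D=\Bigl\lceil \frac{D_0}{\zeta}\Bigr\rceil .$$

For each $i\in I$, form a set $S_i$ by drawing $\ell$ clauses independently and uniformly. Any given $D_0$ of these sets miss a given set of at least $\gamma n/6$ clauses with probability at most $(1-\gamma/6)^{\ell D_0}\le e^{-n}$. There are at most $2^n|I|^{D_0}=2^{n+o(n)}$ choices. We may therefore assume that any $D_0$ of the sets cover all but at most $\gamma n/6$ clauses.

A *candidate* for part $i$ consists of two things:

- an assignment to the variables of $S_i$ that satisfies $S_i$;
- a sequence of $t$ *guesses*, each of which is a slot of the formula together with a value for its variable.

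Candidates from different parts are adjacent if no guess of either contradicts the assignment of the other. Keep each candidate independently with probability $\theta=n(3n)^{-t}$, and let $X$ be the graph on the kept candidates. There are at most $|I|2^{3\ell}(6n)^t=2^{O(n/\log^bn)}$ candidates.

Suppose that the formula has a satisfying assignment. In each part, $(3n)^t$ candidates agree with it completely. The probability that none is kept is at most $e^{-n}$. A union bound over $I$ proves the first claim.

Now suppose that the formula is γ-far. Fix $D_0$ candidates from distinct parts. Call a slot *free* if their assignments give its variable no value, and *conflicted* if they give it both values. Free slots lie in uncovered clauses, so there are at most $\gamma n/2$ of them.

Extend the nonconflicting values to a full assignment. It violates at least $5\gamma n/6$ covered clauses, and each of these contains a conflicted slot. The number of guesses that contradict none of the $D_0$ assignments is therefore at most

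$$3n+\gamma n/2-5\gamma n/6=3n(1-\gamma/9).$$

Consequently, $\theta$ times the number of candidates adjacent to all $D_0$ fixed candidates is at most

$$n|I|\,2^{3\ell}e^{-\gamma t/9}\le2^{-4\ell}.\tag{5}$$

Also, $\theta$ times the number of all candidates is at most $n|I|2^{3\ell+t}\le2^{2t}$.

Suppose that a set $Y$ of size $s\le2^{\sqrt n}$ violates the second claim. For each item in $Y$, choose $D$ neighbors in $Y$ from distinct parts. In a random order of $Y$, fewer than $D_0$ of them precede the item with probability $D_0/(D+1)\le\zeta$. So in some order, all but at most $\zeta s$ items are adjacent to $D_0$ earlier items from distinct parts.

We bound the expected number of such sequences of $s$ distinct kept candidates. Choose the exceptional positions, and choose $D_0$ earlier positions for each remaining position. By (5), the expectation is at most

$$2^s\,(2^{2t})^{\zeta s}\,\bigl(s^{D_0}2^{-4\ell}\bigr)^{(1-\zeta)s}\le\bigl(2^{1-\ell/2}\bigr)^s,$$

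where we used $s^{D_0}\le2^\ell$ and $\zeta\le1/2$. The sum over $s\ge1$ is $o(1)$. ■

### 3.3 The instance

Apply Lemma 4 to the index set

$$I=\{(j,z|_{E_j}):1\le j\le r,\ z\in V(B)\},$$

which has size $2^{n^{o(1)}}$. From now on, assume that its conclusion holds.

A *label* of a nonterminal vertex $z$ is a clique $a=\{a_1,\dots,a_r\}$ of $X$ with $a_j\in X_{(j,z|_{E_j})}$ for all $j$. A terminal has a single label, made of $r$ new items used nowhere else. A *site* is a pair $(z,a)$ of a vertex and one of its labels.

We locate $(z,a)$ in the hypercube by writing $z$ a total of $T$ times and appending the indicator vector of $a$. The distance between two sites is then

$$T\|z-z'\|_1+|a\,\triangle\,a'| .$$

A *placement* is a finite multiset of colored points at sites. At each site it has equally many points of every color, except that each terminal has one extra point of its own color. Our instance is the placement with one point of each color at every nonterminal site, and only the extra point at every terminal. Its size and dimension are $2^{O(n/\log^bn)}$, because $r$ is constant. Let

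$$W_{\rm yes}=C(T+3)m,\qquad W_{\rm no}=\bigl(2(C-1)T-2\bigr)m .$$

**Lemma 5:** If the formula is satisfiable, the instance has a decomposition with MCOST at most $W_{\rm yes}$. This bound holds with centers at input points.

*Proof:* The clique of Lemma 4 selects one site over every nonterminal vertex. Select the terminal sites as well. For each upper vertex $z$, form a fairlet centered at its selected site. Its point of color $c$ comes from the selected site over the neighbor of $z$ in direction $c$.

These $m$ fairlets use every point at a selected lower or terminal site exactly once. The points at each other site form a fairlet of cost zero.

An edge of $B$ changes $z|_{E_j}$ for only one $j$. So a point in one of the $m$ fairlets is at distance $T+2$ from its center, or $T+2r$ if it is at a terminal. By (2), the total is at most $(T+2)Cm+2r\tau\le W_{\rm yes}$. ■

### 3.4 When the formula is far from satisfiable

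The following lemma turns the sparsity of $X$ into a cheap partition.

**Lemma 6:** Suppose that the formula is γ-far. Every set of at most $2^{\sqrt n}/r$ sites has a random partition such that:

1. Sites $(z,a)$ and $(z',a')$ in the same class satisfy $\|z-z'\|_1\le g/3$.
2. Any two sites at distance $\lambda$ are separated with probability at most $\lambda/q$.

*Proof:* Each terminal site is at distance at least $2r\ge q$ from every other site, so it may form its own class.

Let $Y$ be the set of items in the labels of the remaining sites. By repeated use of Lemma 4, order $Y$ so that the later neighbors of every item lie in fewer than $D$ parts. Let $F(a)$ be the set of the $q$ earliest items of a label $a$. Replacing one item of a set replaces at most one of its $q$ earliest items. Hence

$$|F(a)\triangle F(a')|\le|a\triangle a'|.$$

Draw a second, uniformly random order of $Y$. The *owner* of $(z,a)$ is the first item of $F(a)$ in this random order. Two sites have different owners with probability

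$$\frac{|F(a)\triangle F(a')|}{|F(a)\cup F(a')|}\le\frac{|a\triangle a'|}{q}.$$

For an item $y$, let $V_y$ be the set of vertices $z$ such that one of our sites $(z,a)$ has $y\in F(a)$. We claim that $|V_y|\le 2^rD^rg$. There are at most $2^r$ choices for $J=\{j:a_j\in F(a)\}$. For $j\notin J$, the item $a_j$ is a later neighbor of $y$. Its part therefore has fewer than $D$ possibilities, and that part specifies $z|_{E_j}$. After these choices, property 3 of Lemma 2 leaves at most $g$ possibilities for $z$. This proves the claim.

Thus $\log|V_y|=O(\log\log n)=o(g)$. Independently of the owners, apply Theorem 2 to each nonempty $V_y$ with $\Delta=g/3$. For large $n$, it separates $z$ and $z'$ with probability at most $\|z-z'\|_1/q$.

Put two sites in the same class when they have the same owner $y$ and their vertices lie in the same set of the partition of $V_y$. Adding the two separation probabilities proves the lemma. ■

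We state the lower bound for all placements, since Section 4 needs this generality.

**Lemma 7:** If the formula is γ-far, every decomposition of every placement has SPREAD at least $W_{\rm no}$.

*Proof:* Let $W$ be the SPREAD of the decomposition. We may assume $W\le2CTm$. Remove each fairlet that lies at a single site, together with its points. What remains is a decomposition of a placement, and each of its fairlets has SPREAD at least one. At most $CW=2^{n^{o(1)}}$ sites are still occupied.

We evaluate $w$ and $\Phi$ on a fairlet through its underlying vertices of $B$. Then $W\ge T\sum_Pw(P)$.

Let $k_s$ be the common number of points per color at site $s$, ignoring the extra point of a terminal. Let $K^+$ be the sum of $k_s$ over the upper sites, and $K^-$ the sum over all other sites. There are at least $K^++K^-$ fairlets. We first show that

$$\sum_P\Phi(P)=(C-1)m-K^+.\tag{6}$$

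The left side depends only on the number of points of each color over each vertex of $B$. Adding one point of every color over $z$ changes it by $L-1-\sum_cx_c(z)$. This is $-1$ for upper $z$ and $0$ otherwise.

It therefore suffices to check (6) when each lower vertex has one point of each color, each terminal has only its extra point, and upper vertices have no points. These points split into the $m$ neighborhoods of the upper vertices. Each has potential $L-1-(L-C)=C-1$, which proves (6).

Apply Lemma 6 to the occupied sites. Call a fairlet *split* if it meets more than one class. Every distance within a fairlet is at most its SPREAD. The expected number of split fairlets is thus at most

$$CW/q\le m/(2CT).$$

Fix a partition that meets this bound.

In each class, choose one underlying vertex $u$. All underlying vertices of the class lie in $B_u$. Rooting this tree at $u$ gives each site of the class a direction $\pi$, as in Lemma 3.

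Give a point at $(z,a)$ the *charge* $\mathrm{sgn}(z)$ if its color equals the direction of its site, and charge zero otherwise. Let $\chi(P)$ be the total charge of a fairlet. Then $|\chi(P)|\le C$ and

$$\sum_P\chi(P)\ge K^+-K^--\tau .$$

By (3), an unsplit fairlet satisfies $w(P)\ge2\Phi(P)+1+\chi(P)$. By the last claim of Lemma 3, a split fairlet violates this inequality by at most $2C$. Summing and using (2) and (6), we obtain

$$\begin{aligned}
\sum_Pw(P)&\ge 2\bigl((C-1)m-K^+\bigr)+(K^++K^-)+(K^+-K^--\tau)-m/T\\
&\ge 2(C-1)m-2m/T .
\end{aligned}$$

Multiplying by $T$ gives $W\ge W_{\rm no}$. ■

**Theorem 3:** Assume rETH. For every fixed $C\ge3$ and $\varepsilon>0$, no randomized polynomial-time algorithm approximates minimum MCOST or minimum PCOST within $2-2/C-\varepsilon$ for points in $\{0,1\}^d$, where $d$ is part of the input.

*Proof:* Choose $T$ so that $W_{\rm no}/W_{\rm yes}>2-2/C-\varepsilon$. By (1) and Lemmas 5 and 7, with probability $1-o(1)$ both optima are at most $W_{\rm yes}$ for a satisfiable formula, and at least $W_{\rm no}$ for a γ-far formula.

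Run the supposed algorithm and test whether its output costs less than $W_{\rm no}$. This distinguishes the two cases in time $2^{O(n/\log^bn)}$, contrary to Theorem 1. ■

### 3.5 Application to fair clustering

Neighborhood vectors of signed graphs are special points of the hypercube. We show that they are no easier.

**Corollary 1:** Assume rETH, and fix $C\ge3$ and $\varepsilon>0$. For complete signed graphs with $\alpha=1/C$, no randomized polynomial-time algorithm finds a fairlet decomposition within $2-2/C-\varepsilon$ of the minimum median cost. The same holds for FCOST.

*Proof:* Take the $N$ points of Section 3.3, and append $2W_{\rm no}+1$ coordinates equal to one. Create a vertex for each point. For each coordinate, create a *block* of $CN$ new vertices, $N$ of each color. Edges inside a block are positive. So are the edges from a block to the points with a one in its coordinate. All other edges are negative.

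For a satisfiable formula, use the decomposition of Lemma 5 and split each block into fairlets. An original fairlet $P$ contributes $CN\cdot\mathrm{MCOST}(P)$ to either objective through its edges to the blocks. All remaining contributions total at most $CN$. Both optima are therefore at most $CN(W_{\rm yes}+1)$.

Now let the formula be γ-far. Suppose that some fairlet contains an original vertex and a block vertex. Their $\phi$-vectors differ on at least $2W_{\rm no}$ whole blocks. Both objectives are then at least $CNW_{\rm no}$, since $\mathrm{FCOST}\ge\mathrm{MCOST}/2$.

Otherwise, the original vertices form their own fairlets. Both objectives are at least the number of pairs $(P,v)$ in which $P$ is an original fairlet and the block vertex $v$ has edges of both signs to $P$. This number is $CN$ times the total SPREAD, so it is at least $CNW_{\rm no}$ by Lemma 7. For large $T$, we conclude as in Theorem 3. ■

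An exactly fair cluster has equally many points of all colors, so it splits into fairlets that can keep its center. Conversely, a decomposition is a fair $k$-clustering when $k$ is the size of a color class. Lemmas 5 and 7 thus give the following.

**Corollary 2:** Assume rETH, and fix $C\ge3$ and $\varepsilon>0$. Exactly fair $k$-median with $C$ equal color classes in $\{0,1\}^d$, with $k$ and $d$ part of the input, has no randomized polynomial-time $(2-2/C-\varepsilon)$-approximation. This holds whether centers are arbitrary or must be input points.

For $C\ge8$, we have $2-2/C>1+2/e$. Under rETH, the fair problem in Hamming space is therefore harder to approximate than unconstrained $k$-median in arbitrary finite metrics [8].

## 4. SQUARED EUCLIDEAN COST IN THREE DIMENSIONS

Under squared distances, shifting points along a finely spaced chain costs almost nothing. This lets us replace every site by a wire in $\mathbb R^3$.

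**Theorem 4:** Assume rETH. For every fixed $C\ge3$ and $\varepsilon>0$, no randomized polynomial-time algorithm approximates minimum SCOST in $\mathbb R^3$ within $2-2/C-\varepsilon$. In particular, when $C$ is unrestricted, the best constant ratio is 2.

*Proof:* Let $N$ now be the number of sites. Number the upper sites $i=1,2,\dots$ and the other sites $j=1,2,\dots$. Call $i$ and $j$ *adjacent* if their vertices are adjacent in $B$. For such a pair, let $\lambda_{ij}\ge T$ be their Hamming distance, and put $h_{ij}=\lceil\sqrt{\lambda_{ij}}\,\rceil$. Let $R$ be the least integer that is at least every $h_{ij}$ and satisfies $R^2\ge2W_{\rm no}$.

The wire of $j$ is the segment from $(jR,0,0)$ to $(jR,NR,0)$. The wire of $i$ is the segment from $(0,iR,2R)$ to $(NR,iR,2R)$, together with a *stub* from $(jR,iR,2R)$ down to $(jR,iR,h_{ij})$ for every adjacent $j$. Adjacent wires are at distance $h_{ij}$. All other pairs of wires are at distance at least $R$.

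Place *beads* along every wire at spacing $1/K$, for an integer $K$ chosen below. Each bead holds one point of each color. The first endpoint listed for a wire is its *root*. The root of each terminal wire holds one extra point of the terminal's color.

Suppose that the formula is γ-far, and consider any decomposition. A fairlet containing two points at distance at least $R$ costs at least $R^2/2\ge W_{\rm no}$. If there is no such fairlet, then each fairlet meets one wire or two adjacent wires, because adjacency is bipartite.

A fairlet that meets wires $i$ and $j$ has at least $C-1$ pairs across them, so it costs at least $(1-1/C)\lambda_{ij}$. Moving all points to the sites of their wires gives a decomposition of a placement, in which this fairlet has SPREAD $\lambda_{ij}$. By Lemma 7, the optimum is at least

$$(1-1/C)\,W_{\rm no}.$$

Suppose instead that the formula is satisfiable, and select sites as in Lemma 5. Put a center at every bead. Add a second center at the root of each selected upper wire, and remove the center at the root of each selected lower wire.

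For each selected upper site and each color $c$, consider the path of beads $b_0,\dots,b_s$ that starts at its root, crosses the gap to its selected neighbor in direction $c$, and ends at that neighbor's root. The added center at $b_0$ takes the point of color $c$ at $b_1$. For $0<f<s$, the center at $b_f$ takes a point of color $c$ at $b_{f+1}$. Every other center takes a point of color $c$ at its own bead.

Paths of the same color are disjoint. Each selected lower root ends one path of every color, and each terminal root ends one path of its own color. Hence this assignment is a decomposition.

Only one color enters the stub of a gap that is crossed. The fairlet at the tip of that stub costs $(1-1/C)h_{ij}^2$. Every other fairlet costs at most $C/K^2$. There are $O(KN^2R)$ fairlets, so some $K=O(N^2R)$ makes the total of these other costs at most one.

By the proof of Lemma 5, the values $\lambda_{ij}$ of the crossed gaps sum to at most $W_{\rm yes}$. The optimum is therefore at most

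$$(1-1/C)(1+T^{-1/2})^2\,W_{\rm yes}+1 .$$

The ratio between the two bounds tends to $2-2/C$ as $T$ grows, and the instance has size $2^{O(n/\log^bn)}$. Theorem 1 gives the lower bound. The last claim follows from Lemma 1. ■

## 5. CONCLUSIONS

Under rETH, the hub algorithm has the best possible ratio, $2-2/C$, for median-cost fairlet decomposition with $\alpha=1/C$ and every fixed $C\ge3$. This holds in the Hamming metric that arises from correlation clustering. Under the same hypothesis, the factor 2 is optimal for point-cloud barycenters in $\mathbb R^3$ when the number of clouds is unrestricted.

Our bounds for signed graphs concern the decomposition step, and do not give the same bound for fair correlation clustering itself. We also leave open whether P ≠ NP suffices for Theorem 3, and what the exact ratio for SCOST is when $C$ is fixed.
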